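# One local learning law approximates every isospectral flow with three or more distinct eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which global behavior can be produced by the local learning law $\dot H=[H,[H,pp^T]]$ of Dehaene and Vandewalle. Suppose the symmetric weight matrix $H$ has at least three distinct eigenvalues, with any values and multiplicities. Then every smooth isospectral flow can be reproduced on a finite time interval, to any accuracy and for all initial weights at once, by a teaching signal $p(t)$ that does not depend on the weights. The reason is algebraic: the double bracket vector fields generate all polynomial vector fields on the isospectral manifold. With two distinct eigenvalues they generate only $\mathfrak{sl}_n$, and no isospectral law based on linear propagation of external signals does more. As an application, one periodic signal, independent of the stored patterns and combined with eigenvalue stabilization, protects a Hopfield type memory for all time against sufficiently small weight drift. The results are qualitative. We do not bound the size of the signals or the tolerated drift.

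## 1. Introduction

A network in which all connections obey the same simple law is attractive to build. The price would seem to be that only a few special computations can be carried out in this way. We study how high this price really is.

On the *local* scale we use the model of Dehaene and Vandewalle [1]. A symmetric matrix $H$ is stored in the connections between $n$ nodes. The nodes receive external vector signals, and sending a vector through the connections multiplies it by $H$. A *local law* is an equation

$$\dot H=\sum_k\gamma_k\,u^{(k)}v^{(k)T},\tag{1}$$

in which each $u^{(k)}$ and $v^{(k)}$ is a power of $H$ applied to an external signal. The signals and the gains $\gamma_k$ may depend on time, but not on $H$. The main example in [1] is

$$\dot H=H^2pp^T-2Hpp^TH+pp^TH^2=[H,[H,pp^T]].\tag{2}$$

On the *global* scale, (2) is Brockett's double bracket flow [2] with a time varying parameter, and it preserves the spectrum. In [1] it performs one task, turning the principal eigenspace toward a taught subspace. A second flow, needed there to stabilize the eigenvalues, is adapted by hand to the form (1). This leaves a general question: which matrix flows are locally implementable?

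We show that, up to arbitrarily small error, all isospectral flows are, provided there are at least three distinct eigenvalues. Moreover, the single law (2) is enough. Any smooth isospectral learning rule $\dot H=F(H,\xi)$, however nonlocal, can thus be carried out by translating the datum $\xi$ into a signal $p(t)$. The translation needs no knowledge of the current weights. With two distinct eigenvalues, as in the memory proposed in [1], only Riccati flows are possible.

The relation between the two-eigenvalue flow and the Riccati equation is classical [3]. In control theory, Agrachev and Caponigro [4] obtain all diffeomorphisms isotopic to the identity from a bracket generating family, but they multiply the fields by functions of the state. Here that would require reading the weights. For controls depending on time only, approximation and interpolation theorems are known for specially constructed families and for generic ones [5, 6, 7]. These results do not decide the question for a prescribed family such as (2).

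Our passage from Lie brackets to signals is the standard one, as in [5]. The new part is the determination of the Lie algebra for every spectrum. Its last step borrows an idea of Kaliman and Kutzschebauch [8], namely to multiply first integrals of two different fields.

## 2. Theory

### 2.1 The double bracket flow as a control system

Fix eigenvalues $\lambda_1>\dots>\lambda_r$, $r\ge2$, with multiplicities $m_1,\dots,m_r$ summing to $n$. The real symmetric matrices with this spectrum form a compact connected manifold $M$. The spectral projections $E_i$ of $H\in M$ are polynomials in $H$. We write $[\cdot,\cdot]$ for the matrix commutator, $\{X,Y\}=XY-YX$ for the Lie bracket of vector fields, and $e_1,\dots,e_n$ for the standard basis. Two elementary facts will be used.

1) Every vector field on $M$ has the form $Y=[\omega,H]$ with a skew symmetric *generator* $\omega(H)$, for instance $\omega=\sum_{i\ne j}E_iYE_j/(\lambda_j-\lambda_i)$. Only the blocks $E_i\omega E_j$ with $i\neq j$ matter. We call $Y$ *polynomial* if its entries are polynomials in those of $H$. It then has a polynomial generator.

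2) For $i\ne j$ and any matrix $B$, the generator $E_jBE_i-E_iB^TE_j$ defines a field $Y^{ij}_B$ with

$$\dot E_i=-\dot E_j=E_jBE_i+E_iB^TE_j,\qquad \dot E_l=0\quad(l\ne i,j).\tag{3}$$

Put $\Pi=E_i+E_j$. Then (3) is the infinitesimal action of the linear map $\Pi B\Pi$ on the subspace $\operatorname{range}E_i$ of the fixed space $\operatorname{range}\Pi$. Hence

$$Y^{ij}_\Pi=0,\qquad \{Y^{ij}_B,Y^{ij}_{B'}\}=-Y^{ij}_{[\Pi B\Pi,\,\Pi B'\Pi]}.\tag{4}$$

This remains true if $B$ and $B'$ depend on the $E_l$ with $l\ne i,j$.

Let $\mathfrak g$ be the Lie algebra generated by the fields $H\mapsto[H,[H,N]]$ on $M$, with $N$ constant and symmetric.

**Theorem 1** *Let $r\ge3$, and let $\Phi_t$, $0\le t\le1$, be the flow of a smooth time dependent vector field on $M$. For every $\varepsilon>0$ and every integer $q\ge0$ there is a piecewise constant signal $p$ such that the flow $\Psi_t$ of (2) satisfies*
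$$\|\Psi_t-\Phi_t\|_{C^q(M)}\le\varepsilon\qquad\text{for all }t\in[0,1].$$
*The signal can be chosen with at most two nonzero entries at any time.*

**Theorem 2** *If $r\ge3$, then $\mathfrak g$ is the Lie algebra of all polynomial vector fields on $M$.*

**Theorem 3** *If $r=2$, then $\mathfrak g\cong\mathfrak{sl}_n(\mathbb R)$. Every local law (1) tangent to $M$ moves the principal eigenspace according to $\mathcal P(t)=G(t)\mathcal P(0)$, where $G(t)$ is invertible and independent of $H(0)$. A map of this kind has at most one exponentially stable fixed point. In particular, the conclusion of Theorem 1 fails.*

*Proof of Theorem 3.* Write the law as $\dot H=\sum H^aN_{ab}(t)H^b$. A tangent vector is determined by its block $E_2\dot HE_1$, so the law equals $Y^{12}_B$ with
$$B(t)=\sum\lambda_2^a\lambda_1^bN_{ab}(t)/(\lambda_1-\lambda_2).$$
Since $\Pi=I$, we can take $\dot G=BG$ and $G(0)=I$.

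The double bracket field has $B=(\lambda_1-\lambda_2)N$. Symmetric matrices generate $\mathfrak{gl}_n$, and exactly the scalar matrices act trivially. So $\mathfrak g\cong\mathfrak{sl}_n$.

A fixed point is an invariant subspace $\mathcal P$ of $G$. The eigenvalues of the derivative there are the ratios $\mu'/\mu$, with $\mu$ an eigenvalue of $G$ on $\mathcal P$ and $\mu'$ one on $\mathbb R^n/\mathcal P$. If all ratios have modulus below 1, then $\mathcal P$ is the spectral subspace of the $m_1$ strictly dominant eigenvalues, which is unique. On the other hand, a time-one map with two exponentially stable fixed points keeps two such points under $C^1$-small perturbations. ∎

The role of the third eigenvalue can be seen in (4). The matrix $B$ acts only through $\Pi B\Pi$, and for $r\ge3$ the projection $\Pi$ depends on $H$. Repeated brackets therefore produce functions of the weights, although the signal knows nothing about them. The difficulty is that (2) rotates all pairs of eigenspaces together. We separate the pairs in sections 2.2 and 2.3, and produce arbitrary coefficients in section 2.4. From now on $r\ge 3$.

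### 2.2 Flows that are linear in the parameter

Adding a multiple of $I$ to $H$ does not affect (2), so in sections 2.2 and 2.3 we assume $\operatorname{tr}H=0$.

In these two sections we compute in the moving frame $H=\Theta\Lambda\Theta^T$, with $\Theta$ orthogonal and $\Lambda$ diagonal. A constant matrix $N$ is represented by $\Theta^TN\Theta$, which we denote by $N$ again. A field $X$ with generator $\omega$ in this frame lifts to $\dot\Theta=\Theta\omega$. For two such fields,

$$XN=[N,\omega],\qquad \{X,X'\}\ \text{ has generator }\ X\omega'-X'\omega+[\omega,\omega'].\tag{5}$$

As subscripts, $x,y,z,w$ label the $n$ columns of $\Theta$. In scalar expressions they stand for the corresponding eigenvalues. Sums run over all columns, so $\sum_z1=n$ and $\sum_zz=0$. Put $s=\sum_zz^2$.

A *kernel* is a real function $b(x,y)$ on ordered pairs of distinct eigenvalues, extended by zero to equal eigenvalues. We also write $b_{ij}=b(\lambda_i,\lambda_j)$, and $(b\circ N)_{xy}=b(x,y)N_{xy}$. Put $\epsilon_b=1$ if $b$ is antisymmetric and $\epsilon_b=-1$ if $b$ is symmetric. When $N^T=\epsilon_bN$, the matrix $b\circ N$ is skew symmetric and generates a field $X^b_N$ on $M$.

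Let $W_-$ be the space of antisymmetric kernels $b$ such that $X^b_N\in\mathfrak g$ for all symmetric $N$. Define $W_+$ in the same way, with symmetric kernels and skew symmetric $N$. The kernel $a=x-y$ belongs to $W_-$, because $X^a_N=-[H,[H,N]]$. The next two lemmas produce further kernels.

**Lemma 1** *Let $b,c\in W_+\cup W_-$, and put*
$$C_{xzy}=b(x,z)c(z,y)-b(x,z)c(x,y)-b(x,y)c(z,y),$$
$$(b*c)(x,y)=\sum_zC_{xzy}-(\epsilon_b+\epsilon_c)\,b(x,y)c(x,y).\tag{6}$$
*Then the symmetric part of $b*c$ is in $W_+$ and its antisymmetric part is in $W_-$.*

*Proof.* By (5), $\{X^b_N,X^c_K\}$ has generator
$$c\circ[K,b\circ N]-b\circ[N,c\circ K]+[b\circ N,c\circ K]=Z-Z^T,\qquad Z_{xy}=\sum_zC_{xzy}N_{xz}K_{zy}.$$
Take $N=ue_\alpha^T+\epsilon_be_\alpha u^T$ and $K=e_\alpha v^T+\epsilon_cve_\alpha^T$, and sum over $\alpha$. For $x\ne y$, in any orthonormal frame,
$$\sum_\alpha N_{xz}K_{zy}=u_xv_y\,(1+\epsilon_b\delta_{xz}+\epsilon_c\delta_{zy}).$$
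Also $C_{xxy}=C_{xyy}=-b(x,y)c(x,y)$. Hence $\mathfrak g$ contains the field with generator $(b*c)\circ B-((b*c)\circ B)^T$ for $B=uv^T$, and by linearity for all $B$. Now take $B$ skew symmetric or symmetric. ∎

When the eigenvalues $x$ and $y$ differ, $C_{xzy}$ does not depend on the values given to $b$ and $c$ at equal eigenvalues. Polynomial expressions may therefore be substituted directly in (6).

For a kernel $c$ define
$$g_c(y)=\sum_z(y-z)c(z,y),\qquad h_c(y)=\sum_z(y-z)^2c(z,y).$$
Dropping the subscript $c$, put
$$\sigma_1=xg(x)+yg(y),\qquad\sigma_2=yg(x)+xg(y),\qquad\sigma_3=h(x)+h(y).$$

**Lemma 2** *If $c\in W_+$, then $W_+$ contains*
$$Rc=\big((3n+4)(x-y)^2-n(x^2+y^2)-2s\big)c+2(-\sigma_1+\sigma_2+\sigma_3).\tag{7}$$

*Proof.* Let $X=X^a_N$, with generator $\eta=[\Lambda,N]$. By (5) and the Jacobi identity, bracketing with $X$ replaces a generator $\omega$ by $X\omega-[N,[\Lambda,\omega]]$. Take $\omega=c\circ K$ with $K$ skew symmetric, and put $\Delta=[\Lambda,\omega]$. Then $\{X,\{X,X^c_K\}\}$ has generator
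$$X^2\omega-[XN,\Delta]-2[N,P]+[N,Q],\qquad P=[\Lambda,X\omega],\quad Q=[\Lambda,[N,\Delta]].\tag{8}$$

Sum (8) over $N=(e_\alpha e_\beta^T+e_\beta e_\alpha^T)/\sqrt2$ for all ordered pairs $(\alpha,\beta)$. Denote this summation by an arrow. In every orthonormal frame,
$$N_{xy}N_{zw}\to\delta_{xz}\delta_{yw}+\delta_{xw}\delta_{yz}.$$
For distinct eigenvalues $x,y$, the $(x,y)$ entry of each summed term of (8) is a multiple of $K_{xy}$. We compute the four multiples.

*Second term.* We have $XN=[N,\eta]\to-2n\Lambda$. So this term contributes $2n(x-y)^2c$. It also follows that $X\eta=[\Lambda,XN]\to0$.

*First term.* We have $X^2\omega=c\circ([[K,\eta],\eta]+[K,X\eta])$, together with
$$\eta^2\to-(n\Lambda^2+sI),\qquad(\eta K\eta)_{xy}\to-(x-y)^2K_{xy}.$$
The contribution is $\big(2(x-y)^2-n(x^2+y^2)-2s\big)c$.

*Third term.* The matrix $P$ is symmetric, so $[N,P]=NP-(NP)^T$. Now
$$(NP)_{xy}=\sum_{w,z}N_{xw}(w-y)c(w,y)\big(K_{wz}(z-y)N_{zy}-(w-z)N_{wz}K_{zy}\big),$$
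and summation gives
$$(NP)_{xy}\to-\sum_w(w-y)(w-x)c(w,y)K_{xy}=-\big(h(y)+(x-y)g(y)\big)K_{xy}.$$
The contribution is $2(-\sigma_1+\sigma_2+\sigma_3)$.

*Fourth term.* Both $Q$ and $\Delta$ are symmetric, and
$$(NQ)_{xy}=\sum_{w,z}N_{xw}(w-y)(N_{wz}\Delta_{zy}-\Delta_{wz}N_{zy})\to(x-y-ny)\Delta_{xy}.$$
The contribution is $(n+2)(x-y)^2c$.

The four contributions add up to (7). ∎

### 2.3 Separation of the pairs of eigenvalues

**Lemma 3** *$W_+$ contains all symmetric kernels, and $W_-$ contains all antisymmetric kernels. Consequently $Y^{ij}_B\in\mathfrak g$ for all $i\ne j$ and all constant $B$.*

*Proof.* **Step 1: the constant kernel.** Formula (6) gives
$$a*c=g(y)-nxc-(1+\epsilon_c)(x-y)c.$$
Taking symmetric and antisymmetric parts, we obtain maps $S:W_+\to W_+$, $T:W_+\to W_-$ and $U:W_-\to W_+$, where

$$\begin{aligned}Sc&=n(x+y)c-g(x)-g(y),\\ Tc&=n(x-y)c+g(x)-g(y),\\ Uc&=(n+4)(x-y)c-g(x)-g(y).\end{aligned}\tag{9}$$

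For symmetric and antisymmetric $c$ respectively,
$$\sum_{x,y}(x-y)c\,Tc=n\sum_{x,y}(x-y)^2c^2+2\sum_xg(x)^2,$$
$$\sum_{x,y}(x-y)c\,Uc=(n+4)\sum_{x,y}(x-y)^2c^2+2\sum_xg(x)^2.$$
So $T$ is injective on all symmetric kernels, and $U$ on all antisymmetric ones. Hence $\dim W_+=\dim W_-$ and $TW_+=W_-$. Since $T1=2na\in W_-$, we get $1\in W_+$.

Next, $Ua=2k+2s$, where
$$k=(n+2)(x^2+y^2)-(n+4)xy.$$
Thus $k\in W_+$.

**Step 2: $W_+$ is closed under pointwise multiplication by $k$.** Let $c\in W_+$. By symmetry of $c$ we have $\sum_zg(z)=0$. With $\kappa=\sum_zzg(z)$, the definitions give
$$g_{Sc}(y)=n\big(yg(y)-h(y)\big)+\kappa,\qquad g_{Tc}(y)=-n\big(yg(y)+h(y)\big)-\kappa.$$
Substituting these in (9) yields $S^2c$ and $UTc$. Further, by (6),
$$k*c=(n+2)\big(h(y)-2yg(y)\big)+(n+4)xg(y)-(n+2)(nx^2+s)c+2kc.$$
Let $Vc$ be twice the symmetric part of $k*c$.

We now have four elements of $W_+$. Modulo multiples of $1$ and $c$, their coefficients are as follows.

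| | $(x^2+y^2)c$ | $xy\,c$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ |
|---|---|---|---|---|---|
| $Rc$ | $2n+4$ | $-(6n+8)$ | $-2$ | $2$ | $2$ |
| $S^2c$ | $n^2$ | $2n^2$ | $-2n$ | $-n$ | $n$ |
| $UTc$ | $n(n+4)$ | $-2n(n+4)$ | $2n+4$ | $-(n+4)$ | $n$ |
| $Vc$ | $(n+2)(4-n)$ | $-4(n+4)$ | $-(2n+4)$ | $n+4$ | $n+2$ |

The last three columns cancel in the following combination. Modulo multiples of $1$ and $c$,

$$2(n+1)(n+3)Rc+(n+1)S^2c-(n+3)UTc-2(2n+3)Vc\equiv4(2n^2-3)\,kc.\tag{10}$$

As $2n^2\ne3$, it follows that $kc\in W_+$. By polynomial interpolation, the product of any $c\in W_+$ with the indicator of a level set of $k$ is again in $W_+$.

**Step 3: the extreme pair.** Let $\chi_{ij}$ be the symmetric kernel equal to 1 on the pair $\{\lambda_i,\lambda_j\}$ and to 0 elsewhere.

The quadratic form $k$ is positive definite, so its maximum on $[\lambda_r,\lambda_1]^2$ is attained only at corners. Since $\lambda_1>0>\lambda_r$, the value $k_{1r}$ exceeds the values $n\lambda_1^2$ and $n\lambda_r^2$ at the diagonal corners. The extreme pair is therefore a level set by itself, and $\chi_{1r}\in W_+$.

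**Step 4: the other pairs.** For symmetric $c$, twice the symmetric part of $\chi_{ij}*c$ equals, up to a multiple of $\chi_{ij}$,

$$\sum_{l\ne i,j}(c_{jl}-c_{il})(m_j\chi_{il}-m_i\chi_{jl}).\tag{11}$$

So (11) is in $W_+$ whenever $\chi_{ij}$ and $c$ are.

For $\psi=(\psi_l)_{1<l<r}$ put $c^\psi=\sum_l\psi_l(m_r\chi_{1l}-m_1\chi_{rl})$. Let $\mathcal L$ be the space of all $\psi$ with $c^\psi\in W_+$. By (11), $\mathcal L$ contains $(c_{rl}-c_{1l})_l$ for every $c\in W_+$.

The choice $c=S\chi_{1r}$ gives the nonzero constant vector $(m_1+m_r)(\lambda_1-\lambda_r)$. The choice $c=Sc^\psi$, for $\psi\in\mathcal L$, gives
$$-n\big((m_1+m_r)\lambda_l+m_1\lambda_r+m_r\lambda_1\big)\psi_l+\text{a constant}.$$
Thus $\mathcal L$ contains the constants and is closed under multiplication by $\lambda_l$. The $\lambda_l$ are distinct, so $\mathcal L$ contains every vector. That is,

$$m_r\chi_{1l}-m_1\chi_{rl}\in W_+\qquad(1<l<r).\tag{12}$$

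The difference
$$k_{1l}-k_{rl}=(\lambda_1-\lambda_r)\big((n+2)(\lambda_1+\lambda_r)-(n+4)\lambda_l\big)$$
vanishes for at most one index $l_0$ with $1<l_0<r$. Let $J$ be the set of all other indices in $\{1,\dots,r\}$. By (12) and steps 2 and 3, $\chi_{1j}\in W_+$ for all $j\in J\setminus\{1\}$. Applying (11) to $\chi_{1j}$ and $c=\chi_{1l}$ then gives $\chi_{jl}\in W_+$ for all distinct $j,l\in J$.

Suppose $l_0$ exists. Apply (11) to $\chi_{1j}$, $j\in J\setminus\{1\}$, and to the kernel (12) for $l_0$. This shows $m_j\chi_{1l_0}-m_1\chi_{jl_0}\in W_+$. Subtracting the kernels already found from $1$ shows $\sum_{j\in J}\chi_{jl_0}\in W_+$. Together these give $\chi_{1l_0}\in W_+$, and then every $\chi_{jl_0}\in W_+$.

So $W_+$ contains all symmetric kernels, and $W_-=TW_+$ contains all antisymmetric ones. For the last assertion, split $B$ into its symmetric and skew symmetric parts. ∎

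### 2.4 Obtaining state dependent coefficients

Call a function *$ij$-invariant* if it is a polynomial in the entries of the $E_l$ with $l\ne i,j$. Such a function is annihilated by every $Y^{ij}_B$. Let $\mathcal F_{ij}$ be the space of $ij$-invariant functions $\phi$ with $\phi Y^{ij}_B\in\mathfrak g$ for all constant $B$. By Lemma 3 it contains the constants.

**Lemma 4** *$\mathcal F_{ij}$ is an algebra, and it contains the entries of $\Pi=E_i+E_j$.*

*Proof.* Drop the superscript $ij$. Put $m=m_i+m_j$ and $G_{\alpha\beta}=\Pi e_\alpha e_\beta^T\Pi$. For $Z=\Pi Z\Pi$,
$$\sum_{\mu,\nu}G_{\mu\nu}ZG_{\nu\mu}=(\operatorname{tr}Z)\Pi,\qquad\sum_{\mu,\nu}[G_{\mu\nu},[G_{\nu\mu},Z]]=2mZ-2(\operatorname{tr}Z)\Pi.\tag{13}$$
For $\phi,\psi\in\mathcal F_{ij}$, (4) and (13) give
$$\sum_{\mu,\nu}\{\phi Y_{G_{\mu\nu}},\{\psi Y_{G_{\nu\mu}},Y_B\}\}=2m\,\phi\psi\,Y_B.$$
So $\mathcal F_{ij}$ is an algebra.

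Now fix $\alpha,\beta$, and put $G=G_{\alpha\beta}$ and $\phi=\operatorname{tr}G=\Pi_{\alpha\beta}$. Write $\equiv$ for equality up to a function times $\Pi$, which gives the zero field. For traceless $Z=\Pi Z\Pi$, expanding the commutators gives
$$L(Z):=\sum_\mu[G_{\alpha\mu},[G_{\mu\beta},Z]]\equiv mGZ+\phi Z.$$
Using (13), we then find
$$\sum_{\mu,\nu}\big[G_{\mu\nu},L([G_{\nu\mu},Z])\big]\equiv m^2GZ+3m\phi Z.$$
Take for $Z$ the traceless part of $\Pi B\Pi$ on $\operatorname{range}\Pi$, so that $Y_Z=Y_B$. By (4), both displayed matrices give fields in $\mathfrak g$. Subtracting $m$ times the first from the second shows $2m\phi Y_B\in\mathfrak g$. ∎

**Lemma 5** *Let $i,j,l$ be distinct, and let $\mathcal A$ be the algebra generated by $\mathcal F_{ij}$ and $\mathcal F_{jl}$. Then $\mathcal A$ contains the entries of $E_i$, and $FY^{jl}_B\in\mathfrak g$ for all $F\in\mathcal A$ and all constant $B$.*

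*Proof.* By Lemma 4, $\mathcal A$ contains the entries of $(E_i+E_j)(E_j+E_l)=E_j$, and hence those of $E_i$.

Put $Y=Y^{jl}_B$, and let $X$ be one of the fields $X_{\alpha\beta}=Y^{ij}_{e_\alpha e_\beta^T}$. For $\phi\in\mathcal F_{ij}$ and $\psi\in\mathcal F_{jl}$ we have $X\phi=0$ and $Y\psi=0$. With $F=\phi\psi$, this implies

$$\{FX,Y\}+(XF)Y=\{\phi X,\psi Y\}\in\mathfrak g.\tag{14}$$

By linearity, the left side lies in $\mathfrak g$ for every $F\in\mathcal A$.

From (3) we obtain
$$\sum_{\alpha,\beta}(E_i)_{\alpha\beta}X_{\alpha\beta}=0,\qquad\sum_{\alpha,\beta}X_{\alpha\beta}\big((E_i)_{\alpha\beta}\big)=m_im_j.$$
Apply (14) with $X=X_{\alpha\beta}$ and with $F(E_i)_{\alpha\beta}$ in place of $F$, and sum over $\alpha,\beta$. By the first identity, the bracket terms and the derivatives of $F$ cancel. By the second, what remains is $m_im_jFY$. ∎

*Proof of Theorem 2.* The entries of $E_i$ are $jl$-invariant when $i\ne j,l$, so Lemma 5 puts them in $\mathcal F_{jl}$. This holds for all triples of distinct indices.

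The algebra $\mathcal A$ of Lemma 5 therefore contains the entries of every spectral projection other than $E_j$. Since the projections sum to $I$, it contains all polynomials on $M$. As $r\ge3$, every pair $j,l$ admits a third index. Hence $FY^{jl}_B\in\mathfrak g$ for all polynomials $F$, all $j\ne l$ and all constant $B$.

Finally, a field with polynomial generator $\omega$ equals
$$\sum_{j<l}\sum_{\alpha,\beta}\omega_{\alpha\beta}\,Y^{jl}_{e_\alpha e_\beta^T},$$
and so lies in $\mathfrak g$. Conversely, brackets of polynomial fields are polynomial. ∎

### 2.5 From brackets back to teaching signals

*Proof of Theorem 1.* Consider piecewise constant signals whose values are multiples of $e_\alpha$ or $e_\alpha\pm e_\beta$. Call a smooth field $Y$ *realizable* if its flow $e^{tY}$ can be approximated by flows of (2) with such signals, in every $C^q$ norm and uniformly on bounded intervals of $t\ge0$.

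Scaling $p$ rescales time, so any piece of flow can be run in any allotted time. In particular the realizable fields form a cone. This cone is closed in the $C^\infty$ topology. In every $C^q$ norm,
$$e^{hZ}\circ e^{hY}=e^{h(Y+Z)}+O(h^2),$$
$$e^{-\sqrt hZ}\circ e^{-\sqrt hY}\circ e^{\sqrt hZ}\circ e^{\sqrt hY}=e^{h\{Y,Z\}}+O(h^{3/2}).$$
All intermediate maps in these compositions are within $O(\sqrt h)$ of the identity.

Repeat either composition once in every time interval of length $h$. The usual estimate for one-step methods, applied to the maps and their derivatives, gives a total error $O(\sqrt h)$, uniformly in time. For fixed $h$, each of the finitely many factors can then be replaced by a sufficiently accurate realization. So sums of realizable fields are realizable, and the fields $Y$ for which both $Y$ and $-Y$ are realizable form a closed Lie algebra.

The matrix $N=I$ gives the zero field. Modulo $I$, every symmetric $N$ is a nonnegative combination of the matrices $e_\alpha e_\alpha^T$ and $(e_\alpha\pm e_\beta)(e_\alpha\pm e_\beta)^T$. The closed Lie algebra therefore contains $\mathfrak g$. By Theorem 2, and polynomial approximation of generators together with their derivatives, it contains all smooth fields.

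A time dependent field is handled by freezing it on short intervals and concatenating the signals. ∎

### 2.6 Flows that change the eigenvalues

A much shorter argument settles the question without the isospectral constraint, if gains of both signs are allowed. Combine (2) with the Hebbian and linear terms that also occur in [1]:

$$\dot H=\gamma_1pp^T+\gamma_2(Hpp^T+pp^TH)+\gamma_3[H,[H,pp^T]].\tag{15}$$

**Theorem 4** *For $n\ge2$, the fields (15), with arbitrary $p$ and real gains, generate all polynomial vector fields on the space of symmetric matrices. With piecewise constant signal and gains, (15) approximates any smooth flow uniformly on $[0,1]$, for any compact set of initial states whose solutions exist on that interval.*

*Proof.* The first term gives all constant fields. The second generates the infinitesimal action of $H\mapsto GHG^T$.

Let $N=pp^T$ with $|p|=1$. The bracket of the constant field $N$ with $[H,[H,N]]$ is $2NHN-NH-HN$. So we obtain the field $(p^THp)pp^T$. Conjugation by the maps $H\mapsto GHG^T$ gives $(u^THu)vv^T$ whenever $u^Tv=1$. By scaling and continuity we get this field for all $u,v$. Such fields span all linear fields.

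We now use a classical fact. In dimension at least 2, the homogeneous fields of degree $d\ge1$ split under the linear group into two inequivalent irreducible parts. These are the divergence free fields and the multiples of the Euler field $H\mapsto H$.

The quadratic field $[H,[H,N]]$ is nonzero and orthogonal to $H$, so it is not a multiple of the Euler field. Its divergence is $\operatorname{tr}H\operatorname{tr}N-n\operatorname{tr}(HN)\not\equiv0$. Hence all quadratic fields are obtained. In linear coordinates $u_1,u_2,\dots$, the identities
$$\{u_1^2\partial_1,u_1^d\partial_2\}=d\,u_1^{d+1}\partial_2,\qquad\{u_1^d\partial_2,u_2^2\partial_2\}=2u_1^du_2\partial_2$$
then give both parts in every higher degree, by induction.

The approximation follows as in section 2.5, within a compact neighborhood of the given trajectories. ∎

A law (1) that propagates each signal at most once is a Riccati equation, $\dot H=N_0+BH+HB^T+HN_2H$. These fields form a finite dimensional Lie algebra. The second propagation is thus exactly what is needed to generate all polynomial fields.

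### 2.7 Application to learning and memory

We return to (2) with $r\ge3$. On finitely many weight matrices, a prescribed invertible update can be carried out exactly.

**Corollary 1** *Let $H_1,\dots,H_L$ be distinct matrices in $M$, and let $H'_1,\dots,H'_L$ also be distinct matrices in $M$. There is one piecewise constant signal for which (2) carries each $H_i$ exactly to $H_i'$.*

*Proof.* Apply the same signal to every entry of an $L$-tuple of distinct matrices. These tuples form a connected manifold, because $\dim M\ge3$. Any smooth path of tuples extends to a flow on $M$, so by Theorem 1 the set reachable from $(H_i)$ is dense.

By Theorem 2 and polynomial interpolation, the brackets of the system span every tangent space. Krener's theorem [9, Chapter 8] states that under this condition reachable sets have nonempty interior. Applied in reverse time, it shows that the set of tuples from which $(H_i')$ can be reached has nonempty interior. The two sets meet. ∎

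The second application concerns inaccurate realizations. In [1] the eigenvalues are stabilized by adding a term $v'(H)$, for a polynomial $v$ with local maxima at the $\lambda_i$. We assume $v'(\lambda_i)=0$ and $v''(\lambda_i)<0$. The term has the form (1) if the basis vectors are supplied as signals. It does not correct drift along $M$, and such drift changes the memory contents. Consider

$$\dot H=[H,[H,pp^T]]+v'(H)+D(t),\tag{16}$$

where $D(t)$ is a measurable symmetric disturbance. We use the operator norm.

**Corollary 2** *For every finite set $\mathcal H\subset M$ and every $\varepsilon>0$ there are a periodic piecewise constant signal $p$ and a number $\delta>0$ with the following property. If $H_*\in\mathcal H$, $\|H(0)-H_*\|\le\delta$ and $\|D(t)\|\le\delta$ for all $t$, then the solution of (16) satisfies $\|H(t)-H_*\|\le\varepsilon$ for all $t\ge0$.*

*Proof.* Choose disjoint closed coordinate balls in $M$, centered at the points of $\mathcal H$ and contained in their $\varepsilon/4$-neighborhoods. Choose a smooth field that reads $\dot u=-u$ in each ball. Approximate its flow in $C^1$ by Theorem 1, and repeat the signal with period 1.

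First let $D=0$. The term $v'(H)$ vanishes on $M$. For a good enough approximation, the period map contracts each ball into itself, and trajectories from the ball stay within $\varepsilon/2$ of its center. So the solution from $H_*$ converges to a periodic orbit.

This orbit is also exponentially stable in the space of all symmetric matrices. Indeed, the eigenvalues obey $\dot\lambda=v'(\lambda)$, so near $M$ the distance to $M$ decays exponentially. The derivative of the period map at its fixed point thus has spectral radius below 1 both on the tangent space of $M$ and on the quotient by it.

In an adapted norm, the period map therefore sends a small ball around the fixed point into a strictly smaller one. That ball is still mapped into itself when $\delta$ is small. By continuous dependence, disturbed solutions from near $H_*$ enter it after a fixed number of periods, and stay within $\varepsilon$ of $H_*$ throughout. ∎

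Now take the network $\dot x=-x+Hf(x)$ of [1], where $f$ clips each entry to $[-1,1]$. Let $\lambda_1>1$ have multiplicity $m_1\le n-2$, and split the negative eigenvalue into two. Only finitely many $m_1$-dimensional subspaces are spanned by binary patterns. For each of them, put into $\mathcal H$ one matrix of $M$ having it as principal eigenspace.

Choose $\varepsilon<(\lambda_1-1)/\sqrt n$. Every binary pattern $\xi$ in the principal eigenspace of $H_*$ then satisfies
$$\xi_\alpha\,(H(t)\xi)_\alpha\ge\lambda_1-\varepsilon\sqrt n>1$$
at all nodes and all times, and so remains a stable output. One signal thus maintains whichever of these memories is stored, although the accumulated disturbance may be unbounded. No pattern has to be presented or recalled. With two eigenvalues, Theorem 3 shows that a periodic isospectral local law cannot make even two different memory contents exponentially stable. Memory persistence under unstable connections has been modeled before by other mechanisms, such as noise induced rehearsal [10] and storage in the imaginary part of the spectrum [11].

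The signals obtained here oscillate rapidly and may be very large, or very long if their amplitude is limited. The tolerated drift may be correspondingly small. We have determined what the law (2) can do, but not at what cost. It would be useful to know which flows admit short teaching signals.

## References

1. J. Dehaene and J. Vandewalle, "Locally implementable learning with isospectral matrix flows", in *Proc. ESANN 1993*, 189-194.

2. R.W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems", *Linear Algebra Appl.* **146** (1991) 79-91.

3. U. Helmke and J.B. Moore, *Optimization and Dynamical Systems*, Springer, 1994.

4. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms", *Ann. Inst. H. Poincaré Anal. Non Linéaire* **26** (2009) 2503-2509.

5. A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning", arXiv:2008.12702.

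6. C. Cuchiero, M. Larsson and J. Teichmann, "Deep neural networks, generic universal interpolation, and controlled ODEs", arXiv:1908.07838.

7. A. Agrachev and C. Letrouit, "Generic controllability of equivariant systems and applications to particle systems and neural networks", arXiv:2404.08289.

8. S. Kaliman and F. Kutzschebauch, "Criteria for the density property of complex manifolds", *Invent. Math.* **172** (2008) 71-87.

9. A. Agrachev and Yu. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

10. Y. Wei and A. Koulakov, "Long-term memory stabilized by noise-induced rehearsal", arXiv:1205.7085.

11. L. Susman, N. Brenner and O. Barak, "Stable memory with unstable synapses", arXiv:1808.00756.
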